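# The value of partial flexibility in loss systems with prolonged service time at non-dedicated servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Xie and Zhu showed that in a two-server loss system with slower service at the non-dedicated server, partial flexibility can outperform both the independent system and full flexibility. We ask how large this advantage can be. Consider the same Markovian model with $n$ servers, $n$ customer types and a common prolonged coefficient $\gamma$. For every $n\ge3$, the supremum of the ratio between the optimal throughput and the better of the independent system and optimally routed full flexibility is exactly
$$\frac{4-n+\sqrt{n^2+8n-16}}{4}.$$
The upper bound covers all dynamic admission and routing policies, and a static design approaches it. For fixed $\gamma$ and unrestricted $n$, the supremum is $2-\gamma$. In the original two-server model, the largest advantage of the partial flexibility system lies between $9.2\%$ and $12.5\%$.

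## 1. Introduction

Patients placed outside the ward of their own specialty tend to stay longer in hospital [1]. A manager who lets one ward help another therefore gains from pooling and loses from slower service. This trade-off has also been studied for networks of wards [2]. The two simplest responses are to keep the wards separate and to use every free bed. Any other response requires a decision about who may go where, so it is useful to know how much that decision can be worth.

Much of the flexibility literature treats full flexibility as the ideal and shows that a sparse design comes close to it [3, 4]. For loss systems with identical service times, this view is supported by Smith and Whitt [5] and, for several forms of partial sharing, by Nandigam et al. [6]. With heterogeneous service times, pooling can be harmful [5]. Cao et al. [7] show that partitioning a queue can reduce the mean waiting time by an unbounded factor relative to pooling. Jonckheere and Leskelä [8] use coupling to bound the performance of overflow systems whose service rates depend on the customer class.

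The closest work is that of Chen, Xie and Zhu [9]. They consider two servers and two customer types, with the service rate multiplied by $\gamma\le1$ at the non-dedicated server. They find that in an asymmetric system there is a range of $\gamma$ in which one-way flexibility beats both extremes. Their results order the three throughputs. They do not bound the size of the advantage, and they do not treat more servers or dynamic control.

In this paper, we keep the assumptions of [9], allow $n$ servers and $n$ types, and compare the optimal policy with the better of the two extremes. When full flexibility leaves a choice between idle servers, it is allowed to choose optimally.

Our main contribution is the exact supremum of this ratio for every $n\ge3$ (Theorem 9). The possible gain is about $28\%$ with three servers, about $41\%$ with four and $50\%$ with five, and it increases to $100\%$. To our knowledge, no sharp bound of this kind was known for the model. We also obtain the sharp bound $2-\gamma$ for a fixed coefficient, which remains valid for pools of servers. For two servers we prove upper and lower bounds, but we do not determine the exact constant. Finally, we show that a common coefficient is essential: the supremum becomes $2$ if the coefficient depends on the server, and $n$ if it depends on the customer type.

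## 2. Problem description and model formulation

There are $n\ge2$ servers and no buffer. Type $j$ customers arrive in a Poisson process of rate $\rho_j\ge0$, and $\Lambda=\sum_j\rho_j>0$. Their service time is exponential with rate $1$ at Server $j$. At any other server it is exponential with rate $\gamma\in(0,1]$, the *prolonged coefficient*. We call a customer at a non-dedicated server a *guest*. Arrival processes and service times are independent.

A *policy* either rejects an arriving customer or assigns it to an idle server. It may use the past and may randomize. Customers in service are neither moved nor interrupted. We distinguish three classes.

- An *overflow policy* always uses the dedicated server when it is idle.
- A *full flexibility policy* is an overflow policy that rejects only when all servers are busy.
- A *static design* is an overflow policy in which each type has a fixed ordered list of non-dedicated servers. A customer whose dedicated server is busy takes the first idle server on its list, and is lost if there is none.

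Empty lists give the *independent system*. Its throughput is
$$T_{is}=\sum_j\theta_j,\qquad\text{where }\ \theta_j=\frac{\rho_j}{1+\rho_j}.$$

Write $T(\sigma)$ for the long-run throughput of a policy $\sigma$. Let $T^*$ be its maximum over all policies, and $T_{fs}$ its maximum over full flexibility policies. Both problems are finite Markov decision processes in which the empty state is always reachable. Hence both maxima are attained by stationary deterministic policies [10, Chapter 8]. We study
$$R=\frac{T^*}{\max\{T_{is},T_{fs}\}},\qquad R_n=\sup_{\rho_1,\dots,\rho_n,\gamma}R.$$

For $n=2$ there is only one full flexibility policy. Taking $\rho_1=\rho$ and $\rho_2=k\rho$ gives the model of [9].

All proofs are in the appendix. We first reduce the class of policies.

**Lemma 1.** *The throughput $T^*$ is attained by a stationary deterministic overflow policy.*

Every policy used below gives a finite Markov chain with a unique stationary distribution, possibly after a finite memory is added to the state. Let $y_j$, $z_j$ and $q_j$ be the stationary probabilities that Server $j$ is idle, serves its own type and serves a guest. Its throughput is $t_j=z_j+\gamma q_j$.

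**Lemma 2.** *Under an overflow policy, $z_j=\rho_jy_j=\theta_j(1-q_j)$ and $\gamma q_j\le(\Lambda-\rho_j)y_j$. Consequently,*
$$t_j=\theta_j+(\gamma-\theta_j)q_j.\tag{1}$$

Thus guests raise the output of Server $j$ when $\theta_j<\gamma$ and lower it when $\theta_j>\gamma$. For two servers, this recovers the threshold $k\rho/(k\rho+1)$ of [9]. We call a server *heavy* if $\theta_j>\gamma$, and write $H$ for the set of heavy servers.

**Lemma 3.** *For every stationary deterministic overflow policy $\sigma$, there is a full flexibility policy $f$ with $q_j(f)\ge q_j(\sigma)$ for all $j$. It satisfies*
$$T(\sigma)-T(f)\le\sum_{j\in H}(\theta_j-\gamma)q_j(f)=\sum_{j\in H}\bigl(\theta_j-t_j(f)\bigr).\tag{2}$$
*If $\sigma$ is a static design, $f$ can be obtained by appending the missing servers to each list in any order.*

We call $f$ a *completion* of $\sigma$. By (2), a policy can gain over its completion only what the completion wastes at the heavy servers.

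## 3. Fixed prolonged coefficient

We first describe the systems that give our main lower bounds. A few types are overloaded, and the remaining servers have no demand of their own. By continuity, the zero rates could be replaced by sufficiently small positive rates.

**Proposition 4.** *Let $1\le m\le n$, $\rho_1=\dots=\rho_m=\rho$, and $\rho_j=0$ for $j>m$. Let $\sigma$ be the static design in which Types $1,\dots,m$ overflow to Servers $m+1,\dots,n$ only. As $\rho\to\infty$,*
$$T_{is}\to m,\qquad T(\sigma)\to m+(n-m)\gamma,\qquad \limsup T_{fs}\le\frac{m^2\gamma}{m-1+\gamma}+(n-m)\gamma.$$

The independent system leaves the spare servers unused. Full flexibility uses them, but it also lets the overloaded types occupy each other's servers. No routing rule can prevent this, because an admitted customer almost always finds just one idle server. For $n=5$, $m=2$ and $\gamma=1/3$, the three quantities are $2$, $3$ and $2$.

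When $n$ is large, these systems are the worst possible for a given $\gamma$.

**Theorem 5.** *Fix $\gamma\in(0,1]$.*

1. *Replace each Server $j$ by a pool of $c_j\ge1$ identical servers, and let $T_{is}$ be the total throughput of the separate pools. Every stationary policy $f$ that rejects only when all servers are busy satisfies*
$$T^*\le T(f)+(1-\gamma)T_{is}.$$
*In particular, $R\le2-\gamma$.*
2. *With $n$ single servers, the supremum of $R$ over the arrival rates is at least $(2-\gamma)\,n\gamma/(n\gamma+1)$.*

For example, suppose that guests stay $25\%$ longer on average. Then no control gains more than $20\%$ over the better extreme, whatever the pool sizes and however full flexibility is routed.

## 4. Two-server system

We now return to the three designs of [9]. Let $n=2$ and $\rho_1\ge\rho_2$. Let $T_{ps}$ be the throughput of the partial flexibility system, in which only Type 1 customers may overflow.

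**Proposition 6.** *For all arrival rates and all $\gamma\in(0,1]$,*
$$T_{ps}<\tfrac98\max\{T_{is},T_{fs}\}.$$
*For $\rho_1=1$, $\rho_2=3/50$ and $\gamma=1/8$,*
$$T_{ps}>1.092\max\{T_{is},T_{fs}\}.$$

The advantage found in [9] can therefore be appreciable at a moderate load, but it never reaches $12.5\%$. The mechanism of Proposition 4 needs two types that obstruct each other and a third server that can help them. The next section shows that it is extremal as soon as that third server exists.

## 5. The general value of partial flexibility

We now let all parameters vary. Put
$$m=|H|,\qquad \beta=\frac{\gamma}{T_{is}},\qquad W=\frac1{T_{is}}\sum_{j\in H}(\theta_j-\gamma).$$

Heavy servers belong to the types with the largest arrival rates, so they cannot all be occupied by guests too often. The next lemma makes this precise.

**Lemma 7.** *If $m\ge1$, then $W\le1-m\beta$, and every overflow policy satisfies*
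$$\sum_{j\in H}t_j\ge\frac{m^2\gamma}{m-W}.$$

To beat the independent system by a wide margin, a policy needs $\gamma$ to be large. To beat its own completion by a wide margin, it needs $\gamma$ to be small. These requirements give the following two inequalities.

**Lemma 8.** *Let $\sigma$ be a stationary deterministic overflow policy with completion $f$. Suppose that $T(\sigma)=(1+r)\max\{T_{is},T(f)\}$ with $r>0$. Then $1\le m<n$, $r<1$, and*
$$r\le n\beta-1+W,\tag{3}$$
$$r\le W\Bigl(1-\frac{m\beta}{m-W}\Bigr).\tag{4}$$

For $n\ge3$, the largest $r$ allowed by these constraints is exactly the gain given by Proposition 4 with two overloaded types.

**Theorem 9 (Value of partial flexibility).** *For every $n\ge3$,*
$$R_n=\frac{4-n+\sqrt{n^2+8n-16}}{4}.$$
*This value is approached by the systems and static designs of Proposition 4 with $m=2$ and $\gamma=2/R_n-1$. For two servers, $1.092<R_2\le4-2\sqrt2$.*

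We have $R_n=2-4/n+O(n^{-2})$. The table gives some values.

| $n$ | 3 | 4 | 5 | 10 |
|---|---|---|---|---|
| $R_n$ | $(1+\sqrt{17})/4\approx1.281$ | $\sqrt2$ | $3/2$ | $\approx1.702$ |
| extremal $\gamma$ | $\approx0.562$ | $\sqrt2-1$ | $1/3$ | $\approx0.175$ |

The proof compares each policy with its own completion. It therefore also applies when only static designs can be implemented.

**Corollary 10 (Static designs).** *For $n\ge3$, the supremum $R_n$ is unchanged if both $T^*$ and $T_{fs}$ are optimized over static designs only.*

Finally, we ask what remains when the prolonged coefficient is not common to all guests.

**Proposition 11.** *Let $n\ge2$, with all prolonged coefficients in $(0,1]$.*

1. *If the coefficient may depend on the server only, then $\sup R=2$.*
2. *If the coefficient may depend on the customer type only, then $\sup R=n$.*

The source of the slowdown thus determines how much a careful design can achieve. If the slowdown is common, or is a property of the host server, one of the two extremes always delivers at least half of the optimal throughput. If it is a property of the customer, both extremes may deliver little more than a fraction $1/n$.

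## Appendix A. States and service clocks

A server is in state $0$ (idle), $D$ (serving its own type) or $G$ (serving a guest). Give each server two independent Poisson clocks.

- A *strong tick* occurs at rate $\gamma$ and empties the server.
- A *weak tick* occurs at rate $1-\gamma$ and empties the server only if its state is $D$.

These clocks produce the required service rates. If $x_i=0$, we write $x+D_i$ and $x+G_i$ for the states obtained from $x$ by filling Server $i$.

## Appendix B. Proof of Lemma 1

We use the standard method of propagating inequalities through value iteration. Uniformize at rate $\Lambda+n$. Let $V_s(x)$ be the largest expected number of admissions during $s$ events, starting from $x$. Order the states coordinatewise, with $0<D<G$. We claim that $V=V_s$ has the following properties:

- (a) $V$ is nonincreasing.
- (b) $V(x)\le1+V(x+D_i)$ if $x_i=0$.
- (c) $V(x+G_j)\le V(x+D_i)$ if $i\ne j$ and $x_i=x_j=0$.

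They hold for $V_0=0$. Assume that they hold for $V=V_s$, and condition on the first of $s+1$ events.

*Arrivals.* For (a), the smaller state can copy the action taken in the larger state.

For (b), copy the optimal action at $x$ unless it uses Server $i$. If it does, its value is at most $1+V(x+D_i)$ by (a), so it suffices to reject at $x+D_i$.

For (c), copy the optimal action at $x+G_j$ unless it uses Server $i$. If it does, use Server $j$ at $x+D_i$. Both actions admit the customer, and the second leads to a state that is no larger. Now apply (a).

*Ticks.* Every tick is an order-preserving map, which gives (a). For (b), a tick at Server $i$ merges the two states, and other ticks preserve their relation.

For (c), ticks away from Servers $i$ and $j$ preserve the relation. Weighted by their rates, the ticks at these two servers contribute $\gamma V(x)+(2-\gamma)V(x+G_j)$ to the left side. They contribute $V(x)+V(x+D_i)$ to the right side, which is at least as large by (a) and (c).

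This proves the claim. By (b) and (c), using an idle dedicated server is always a maximizing action. Restricting to overflow policies therefore changes no $V_s$. Hence it does not change the optimal throughput $(\Lambda+n)\lim_sV_s/s$. The restricted problem has a stationary deterministic optimal policy. ∎

## Appendix C. Proof of Lemma 2

Type $j$ customers enter Server $j$ at rate $\rho_jy_j$ and leave it at rate $z_j$. These rates are equal. Together with $y_j+z_j+q_j=1$, this gives $z_j=\theta_j(1-q_j)$ and hence (1). Guests leave Server $j$ at rate $\gamma q_j$ and enter it at rate at most $(\Lambda-\rho_j)y_j$. ∎

## Appendix D. Proof of Lemma 3

Coupling under a specially chosen order is a familiar tool for loss systems; see [8]. In the order used here, $G$ lies above both $0$ and $D$, which are incomparable.

Let $X$ follow $\sigma$. We construct a process $Y$ with the same arrivals and ticks, with both processes starting empty. A Type $i$ arrival in $Y$ is treated as follows.

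1. If $Y_i=0$, it takes Server $i$.
2. Otherwise, if $\sigma$ sends it to a server that is idle in $Y$, it takes that server.
3. Otherwise, it takes an idle server according to any fixed rule, and is lost if there is none.

This defines a full flexibility policy $f$ that keeps $X$ in memory. The only ticks needed to update $X$ that are not service completions in $Y$ are weak ticks at servers holding a guest. The policy can generate those by independent randomization.

We claim that at all times,
$$Y_j=X_j\quad\text{or}\quad Y_j=G,\qquad\text{for every }j.\tag{5}$$

Ticks preserve (5). Consider a Type $i$ arrival. If $Y_i=0$, then $X_i=0$ and both coordinates become $D$.

If $Y_i\ne0$, any change in $Y$ creates a $G$, which cannot violate (5). Suppose that $X$ places the customer at Server $j$. Then $X_j$ was $0$, so $Y_j$ was $0$ or $G$. If $Y_j$ was $0$, then $j\ne i$ and rule 2 applies. In either case $Y_j=G$ afterwards. This proves (5), and so $q_j(f)\ge q_j(\sigma)$.

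By (1),
$$T(\sigma)-T(f)=\sum_j(\theta_j-\gamma)\bigl(q_j(f)-q_j(\sigma)\bigr).$$
The terms with $j\notin H$ are nonpositive, and $q_j(\sigma)\ge0$. This gives (2).

Finally, let $\sigma$ be static. By (5), a server that is busy in $X$ is busy in $Y$. Thus the server used in rule 2 is also the first server on the list that is idle in $Y$. Using the extended list in rule 3 makes $f$ the static design with extended lists. ∎

## Appendix E. Proof of Proposition 4

Clearly $T_{is}\to m$. Under $\sigma$, each of the first $m$ servers has throughput $\rho/(1+\rho)$.

Let $j>m$. A Type 1 arrival is admitted whenever Server 1 is busy and Server $j$ is idle. The total admission rate is at most $n$, so this event has probability at most $n/\rho$. Hence $y_j\le n/\rho+1/(1+\rho)\to0$ and $t_j\to\gamma$. This gives the limit of $T(\sigma)$.

Now take any stationary full flexibility policy, and let $I$ be the number of idle servers. Level crossing gives $\Lambda P(I=\ell+1)\le nP(I=\ell)$. Summing over $\ell\ge1$, and then over $\ell\ge0$, yields
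$$\Lambda P(I\ge2)\le nP(I\ge1)\le n^2/\Lambda.$$

When Server $j$ is the only idle server, it takes every arrival. Therefore $t_j\ge\Lambda y_j-n^2/\Lambda$. For $j\le m$ we have $z_j=\Lambda y_j/m$, and so
$$t_j\le\gamma+(1-\gamma)z_j\le\gamma+\frac{1-\gamma}{m}\Bigl(t_j+\frac{n^2}{\Lambda}\Bigr).$$
It follows that
$$t_j\le\frac{m\gamma+n^2/\Lambda}{m-1+\gamma},$$
uniformly in the policy. For $j>m$ we have $t_j\le\gamma$. Summing over $j$ completes the proof. ∎

## Appendix F. Proof of Theorem 5

Part 1 uses a classical type of comparison with the Erlang loss system (cf. [5, 8]). Let $B(c,\alpha)$ be the Erlang blocking probability for $c$ servers and load $\alpha>0$. Suppose that a random variable $N\in\{0,\dots,c\}$ satisfies
$$(\ell+1)P(N=\ell+1)\le\alpha P(N=\ell),\qquad 0\le\ell<c.\tag{6}$$
Then $P(N=\ell)\,\ell!/\alpha^\ell$ is nonincreasing. Thus $N$ is below the Erlang occupancy distribution in the likelihood ratio order, and hence stochastically. In particular,
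$$P(N=c)\le B(c,\alpha),\qquad E[N]\le\alpha\bigl(1-B(c,\alpha)\bigr).$$

Let $C=\sum_jc_j$ and $T_0=\Lambda(1-B(C,\Lambda/\gamma))$. Under any stationary policy, level crossing shows that the total number $N$ of busy servers satisfies (6) with $c=C$ and $\alpha=\Lambda/\gamma$. For $f$, this gives
$$T(f)=\Lambda P(N<C)\ge T_0.$$
For an optimal policy, it gives $\gamma E[N]\le T_0$.

Similarly, if $\rho_j>0$, the number $Z_j$ of Type $j$ customers in pool $j$ satisfies (6) with $c=c_j$ and $\alpha=\rho_j$. If $\rho_j=0$, then $Z_j=0$. Hence $\sum_jE[Z_j]\le T_{is}$. Under an optimal policy,
$$T^*=\gamma E[N]+(1-\gamma)\sum_jE[Z_j]\le T(f)+(1-\gamma)T_{is}.$$

For part 2, apply Proposition 4 with $m=\lceil n\gamma\rceil$. The limit of $T(\sigma)$ is $n\gamma+m(1-\gamma)\ge n\gamma(2-\gamma)$. The limit of $T_{is}$ is at most $n\gamma+1$. Since $m\gamma\le m-1+\gamma$, we also have
$$\limsup T_{fs}\le n\gamma+\frac{m\gamma(1-\gamma)}{m-1+\gamma}\le n\gamma+1.$$
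Dividing gives the claim. ∎

## Appendix G. Proof of Proposition 6

Write $a=\rho_1$ and $b=\rho_2$. Let $q$ be the guest probability of Server 2 under partial flexibility. Let $q_1,q_2$ be the guest probabilities under full flexibility. All three are less than $1$.

**The partial flexibility system.** Let $p$ be its stationary distribution. Server 1 is idle with probability $1/(1+a)$, and Server 2 is idle with probability $(1-q)/(1+b)$. The flow of guests and the balance equation at $(0,G)$ give
$$p(D,0)=\frac{\gamma q}{a},\qquad p(0,G)=\frac{q}{1+a+\gamma}.$$
Moreover,
$$p(0,0)=\frac{1-q}{1+b}-p(D,0),\qquad p(0,D)=\frac1{1+a}-p(0,0)-p(0,G).$$
Substitute these into the balance equation $(a+b)p(0,0)=p(D,0)+p(0,D)+\gamma p(0,G)$. We obtain
$$\frac{1-q}{q}=\gamma(1+b)\left[\frac{1+a}{a^2}+\frac{a+2}{a(a+b+2)(1+a+\gamma)}\right].\tag{7}$$

**The upper bound.** Suppose that $T_{ps}\ge\frac98\max\{T_{is},T_{fs}\}$. By (1), $(\gamma-\theta_2)q\ge T_{is}/8$, so Server 2 is not heavy. Then (2) gives $(\theta_1-\gamma)q_1\ge T_{is}/8$. In particular, $0<\theta_2<\gamma<\theta_1$. Set
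$$\kappa=\frac{\theta_2}{\theta_1},\qquad h=\frac{\gamma}{\theta_1},\qquad\varepsilon=\frac{1+\kappa}{8},\qquad c=\kappa+\varepsilon.$$
The two inequalities become $q\ge\varepsilon/(h-\kappa)$ and $q_1\ge\varepsilon/(1-h)$. Thus $c<h<1-\varepsilon$, which implies $\kappa<3/5$.

Equation (7) and Lemma 2 give, respectively,
$$\frac{\varepsilon}{h-c}\le\frac q{1-q}\le\frac{a}{h(1+b)},\qquad \frac{\varepsilon}{1-h-\varepsilon}\le\frac{q_1}{1-q_1}\le\frac{\kappa(1+b)}{h(1+a)}.$$
Since $1/(1+b)=1-\theta_2>1-\kappa$, it follows that
$$1-\kappa+\frac{h\varepsilon}{h-c}<\frac{1+a}{1+b}\le\frac{\kappa(1-h-\varepsilon)}{h\varepsilon}.$$

Put $w=\kappa(1-\varepsilon)/c=\kappa(7-\kappa)/(1+9\kappa)$, and note that $w>\kappa$. Rearranging gives
$$1-\kappa+\varepsilon+\frac\kappa\varepsilon<\frac{wc}{\varepsilon h}-\frac{\varepsilon c}{h-c}\le\Bigl(\sqrt{w/\varepsilon}-\sqrt\varepsilon\Bigr)^2.$$
The last step is the Cauchy–Schwarz inequality in the form
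$$\frac Ah\le\frac B{h-c}+\frac{(\sqrt A-\sqrt B)^2}{c},\qquad A=\frac{wc}{\varepsilon},\quad B=\varepsilon c.$$
We conclude that
$$1-\kappa+2\sqrt w<E,\qquad\text{where }\ E=\frac{w-\kappa}{\varepsilon}=\frac{16\kappa(3-5\kappa)}{(1+\kappa)(1+9\kappa)}.\tag{8}$$

We show that (8) fails in each of three ranges.

- *Case $\kappa\le1/15$.* Here $w\le7\kappa$ and $w\le7/24$. Hence $E+\kappa\le8w-7\kappa\le7w\le1+2\sqrt w$. The last step uses $\sqrt{7/24}<(1+\sqrt8)/7$.
- *Case $1/15\le\kappa\le1/2$.* We have $2-E=2(7\kappa-1)^2/((1+\kappa)(1+9\kappa))\ge0$. Moreover, $2\sqrt w\ge1+\kappa$ is equivalent to $17\kappa-23\kappa^2-9\kappa^3-1\ge0$. This polynomial is concave on the interval and positive at both endpoints. So the left side of (8) is at least $2$.
- *Case $\kappa\ge1/2$.* Here $\kappa(3-5\kappa)\le1/4$, so $E<1<2\sqrt\kappa<2\sqrt w$.

This contradiction proves the upper bound.

**The example.** Let $a=1$, $b=3/50$ and $\gamma=1/8$. Then
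$$T_{is}=\frac{59}{106},\qquad\gamma-\theta_2=\frac{29}{424},\qquad\theta_1-\gamma=\frac38.$$
The bracket in (7) is less than $5/2$, so $(1-q)/q<1/3$ and $q>3/4$. By (1),
$$T_{ps}/T_{is}>1+87/944>1.092.$$

It remains to show that $T_{fs}<T_{is}$. Under full flexibility, let $u,u',v,v'$ be the probabilities of $(0,G)$, $(0,D)$, $(G,0)$, $(D,0)$. Eliminate the states with two busy servers from the balance equations at $(0,G)$ and $(G,0)$. This gives
$$(\Lambda+\gamma)u=\frac{a(u+v')}{1+\gamma}+\frac{bu+av}2,\qquad(\Lambda+\gamma)v=\frac{b(v+u')}{1+\gamma}+\frac{bu+av}2.$$
With our parameters, these read $479u=1600v'+900v$ and $379v=32u'+18u$. Therefore
$$\gamma q_2=v+v'=\frac{479u+700v}{1600}\le\frac{513}{1600}(u+u'),\qquad\gamma q_1=\frac3{50}(u+u').$$
Since $\frac{29}{424}\cdot\frac{513}{1600}<0.022<\frac38\cdot\frac3{50}$, equation (1) gives $T_{fs}<T_{is}$. ∎

## Appendix H. Proof of Lemma 7

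The first claim follows from $W+m\beta=\sum_{j\in H}\theta_j/T_{is}\le1$.

Put $p_j=\rho_j/\Lambda$. Let $\varphi_j=1-\gamma/\theta_j$ for $j\in H$, and $\varphi_j=0$ otherwise. Lemma 2 gives $t_j\le\Lambda y_j$, so $z_j\ge p_jt_j$. For $j\in H$, equation (1) can be written as $t_j=\gamma+\varphi_jz_j$. Hence $t_j\ge\gamma/(1-p_j\varphi_j)$. By the Cauchy–Schwarz inequality,
$$\sum_{j\in H}t_j\ge\frac{m^2\gamma}{m-\sum_jp_j\varphi_j}.$$

Both $1+\rho_j$ and $\varphi_j$ are nondecreasing functions of $\rho_j$. Apply Chebyshev's sum inequality with the probability weights $\theta_j/T_{is}$, and use $\theta_j(1+\rho_j)=\rho_j$. We get
$$\frac{\sum_j\rho_j\varphi_j}{T_{is}}\ge\frac{\Lambda}{T_{is}}\cdot\frac{\sum_j\theta_j\varphi_j}{T_{is}}=\frac{\Lambda}{T_{is}}\,W.$$
Thus $\sum_jp_j\varphi_j\ge W$, and the lemma follows. ∎

## Appendix I. Proof of Lemma 8

Both $T(\sigma)-T_{is}$ and $T(\sigma)-T(f)$ are at least $rT_{is}$. By (1),
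$$rT_{is}\le\sum_{j\notin H}(\gamma-\theta_j)=n\gamma-T_{is}+WT_{is}.$$
This proves (3) and shows that $m<n$.

By (2), the set $H$ is nonempty. Combining (2) with Lemma 7 gives
$$r\le W+m\beta-\frac{m^2\beta}{m-W}=W\Bigl(1-\frac{m\beta}{m-W}\Bigr).$$
This is (4), and it implies $r\le W<1$. ∎

## Appendix J. Proofs of Theorem 9 and Corollary 10

Let $\psi(r)=2+2r^2-n(1-r)$, which is increasing for $r\ge0$. For $n\ge3$, its root in $(0,1)$ is
$$r_n=\frac{\sqrt{n^2+8n-16}-n}{4}.$$
We must show that $R_n=1+r_n$.

**The upper bound.** Take $\sigma$, $f$ and $r>0$ as in Lemma 8.

*Case $m\ge2$.* Put $\xi=m\beta$, so that $W\le1-\xi$. For $0\le x\le1-\xi$,
$$(m-x)^2\ge(m-1+\xi)^2\ge4(m-1)\xi\ge m\xi.$$
The function $x(1-\xi/(m-x))$ has derivative $1-m\xi/(m-x)^2$, so it is nondecreasing on $[0,1-\xi]$. We may therefore replace $W$ by $1-\xi$ in both (3) and (4):
$$r\le\frac{(n-m)\xi}{m},\qquad r\le\frac{(m-1)(1-\xi)}{m-1+\xi}.$$
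The second inequality says that $\xi\le(m-1)(1-r)/(m-1+r)$. Substituting this into the first gives
$$(n-m)(1-r)\ge mr+\frac{mr^2}{m-1},\qquad\text{that is,}\qquad n(1-r)\ge m+\frac{m}{m-1}r^2.$$
For $m=2$, the last expression equals $2+2r^2$. For $m\ge3$, it is at least $3+r^2>2+2r^2$. Hence $\psi(r)\le0$ and $r\le r_n$.

*Case $m=1$.* Put $s=1-W\in(0,1)$. By (3), $\beta\ge(r+s)/n$. Then (4) gives
$$nr\le(1-s)\Bigl(n-1-\frac rs\Bigr)=n-1+r-(n-1)s-\frac rs\le n-1+r-2\sqrt{(n-1)r}.$$
Thus $(n-1)(1-r)^2\ge4r$. Equivalently, $n(1-r)^2\ge(1+r)^2$, or
$$r\le\bar r:=\frac{\sqrt n-1}{\sqrt n+1}.$$
For $n\ge3$ we have $2-\sqrt3\le\bar r<1$, and so $4\bar r-\bar r^2-1\ge0$. Therefore
$$\psi(\bar r)=2+2\bar r^2-\frac{(1+\bar r)^2}{1-\bar r}=-\frac{2\bar r^3+4\bar r-\bar r^2-1}{1-\bar r}<0.$$
Again $r\le r_n$.

We have shown that for $n\ge3$, every stationary deterministic overflow policy and its completion satisfy
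$$T(\sigma)\le(1+r_n)\max\{T_{is},T(f)\}.\tag{9}$$
Lemma 1 and $T(f)\le T_{fs}$ now give $R_n\le1+r_n$.

For $n=2$, only the case $m=1$ can occur. It gives $R_2\le1+\bar r=4-2\sqrt2$.

**The lower bound.** For $n\ge3$, take $\gamma=(1-r_n)/(1+r_n)$. The equation $\psi(r_n)=0$ is equivalent to $(n-2)\gamma=2r_n$. Also $4\gamma/(1+\gamma)=2(1-r_n)$. Proposition 4 with $m=2$ therefore gives
$$T_{is}\to2,\qquad\limsup T_{fs}\le2,\qquad T(\sigma)\to2(1+r_n).$$
Hence $R_n\ge1+r_n$. The lower bound for $n=2$ follows from Proposition 6. This proves Theorem 9.

For Corollary 10, a static design has a static completion by Lemma 3, so (9) gives the upper bound. The design in Proposition 4 is static, and restricting full flexibility to static designs cannot increase $T_{fs}$. So the lower bound also remains valid. ∎

## Appendix K. Proof of Proposition 11

**Upper bounds.** Suppose that Server $j$ serves guests at rate $\gamma_j$. Give it strong ticks at rate $\gamma_j$ and weak ticks at rate $1-\gamma_j$. The proofs of Lemmas 1–3 then hold with $\gamma_j$ in place of $\gamma$ and $H=\{j:\theta_j>\gamma_j\}$. By (2), $T^*\le T_{fs}+T_{is}$, so $R\le2$.

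For arbitrary coefficients in $(0,1]$, every stationary policy has $t_j\le\Lambda y_j$ and $t_j\le1-y_j$. Hence $t_j\le\Lambda/(1+\Lambda)\le T_{is}$, so $R\le n$.

**Lower bounds.** Let $\rho_1=\rho$, $\rho_2=1/\rho$, and $\rho_j=0$ for $j\ge3$. Then $T_{is}=1$. For $\delta\in(0,1)$, choose the coefficients as follows.

- In part 1, Server 2 has coefficient $1$ and all other servers have coefficient $\delta$.
- In part 2, Type 2 has coefficient $\delta$ and all other types have coefficient $1$.

In both cases, Type 2 customers are served at rate $\delta$ at every Server $j\ne2$. Their stationary admission rate at such a server is therefore at most $\delta$.

Take any stationary full flexibility policy, and generate service completions by thinning a rate-one clock at each server. With probability
$$\eta=e^{-(\Lambda+n)}\rho_2^{\,n}/n!,$$
the only arrivals or ticks in a given unit interval are $n$ Type 2 arrivals. This event is independent of the initial state, and on it every initially idle server receives a Type 2 customer. Hence $\eta y_j\le\delta$ and $t_j\le\Lambda\delta/\eta$ for $j\ne2$. Since $t_2\le1$, we obtain $\limsup_{\delta\to0}T_{fs}\le1$.

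Now let only Type 1 overflow: to Server 2 in part 1, and to all other servers in part 2. Every admitted customer is then served at rate $1$, so the throughput does not depend on $\delta$. As in Appendix E, each server open to Type 1 is idle with probability at most $n/\rho+1/(1+\rho)$. The throughput thus tends to $2$ in part 1 and to $n$ in part 2 as $\rho\to\infty$. Letting first $\delta\to0$ and then $\rho\to\infty$ completes the proof. ∎
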